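\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}
\title{Non-additivity of the constrained minimum output entropy for Hadamard channels and quantum Markov semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that there are Hadamard channels whose minimum output entropy at fixed input entropy is not additive, although their unconstrained minimum output entropy is.
Each of two copies of the channel can exploit almost the whole entropy of the joint input, and the resulting factor two is optimal.
We also prove that additivity fails at all sufficiently small positive times for a primitive quantum Markov semigroup that is symmetric with respect to the trace.
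For this semigroup, both the modified logarithmic Sobolev constant and the logarithmic Sobolev constant strictly decrease from one copy to two.
Hence neither constant tensorizes in general, and neither do hypercontractivity and the contraction of the relative entropy.
The examples are built from random reflections in a large finite dimension.
\end{abstract}
\maketitle

\section{Introduction}
The rates at which a quantum channel can serve two receivers, or carry several resources at once, are governed by the smallest output entropy compatible with a given input entropy \cite{guha,wilde}.
To evaluate these rates one has to pass from one use of the channel to many.
We say that the constrained minimum output entropy (CMOE) of a channel $\Phi$ is additive if, for every increasing convex function $f$ and every $n$,
\begin{equation}\label{eq:add}
S(\Phi(\rho))\ge f(S(\rho))\quad\forall\rho
\qquad\Longrightarrow\qquad
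S\left(\Phi^{\otimes n}(\rho)\right)\ge n\,f(S(\rho)/n)\quad\forall\rho\;,
\end{equation}
where $S$ is the von Neumann entropy.

De Palma, Trevisan and Giovannetti proved \eqref{eq:add} for quantum-classical and classical-quantum channels \cite{dtg}, and De Palma extended it to entanglement-breaking channels \cite{depalma}.
Their goal was the CMOE of bosonic Gaussian channels.
For thermal attenuators with finite-energy inputs, this has recently been determined through the entropy photon-number inequality \cite{epni}.
On the other hand, \eqref{eq:add} cannot hold for all channels, since for constant $f$ it is the additivity of the minimum output entropy disproved by Hastings \cite{hastings} (see Ref.~\cite{shou} for a constructive example).

This leaves two natural classes, and the quantum-limited Gaussian amplifier belongs to both.
The first consists of the Hadamard channels, i.e.\ the complementary channels of the entanglement-breaking ones.
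Their minimum output entropy is additive \cite{kmnr}, so no counterexample of Hastings' kind exists among them.

The second class consists of the quantum Markov semigroups at infinitesimal times.
Here \eqref{eq:add} contains the tensorization of the modified logarithmic Sobolev inequality.
Classical logarithmic Sobolev inequalities always tensorize \cite{gross,dsc}, and this is the source of their dimension-free applications.
Whether their quantum versions \cite{oz,kt} do is a long-standing question.
Positive answers are known for special families, such as certain qubit semigroups \cite{king,bdr}, and qubit tensorization has been used to obtain Gaussian optimizers \cite{bm}.
For general semigroups there are bounds that are uniform in the number of copies but lose a factor depending on the dimension \cite{tpk,mfw,gr}.
The complete modified logarithmic Sobolev constant, which allows a noiseless reference system, tensorizes but can be smaller than the ordinary one \cite{bgj}.
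To our knowledge, no counterexample to the tensorization of the ordinary constants was known.

In this paper we prove that additivity fails in both classes.

In \autoref{sec:share}, we construct a bipartite state whose entropy protects each of the two parties from noise as if it belonged to that party alone (Theorem \ref{thm:share}).

In \autoref{sec:random}, we introduce the random reflections that generate the noise.

In \autoref{sec:had}, we prove a substitute for \eqref{eq:add} valid for every finite-dimensional Hadamard channel, in which each copy is granted the whole input entropy (Theorem \ref{thm:hadbound}).
We then prove that for two copies it cannot be improved, even among the complementary channels of measurements (Theorem \ref{thm:had}).

In \autoref{sec:mlsi}, we exhibit a primitive trace-symmetric semigroup whose modified logarithmic Sobolev constant does not tensorize (Theorem \ref{thm:mlsi}).
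Its CMOE is not additive at small times (Corollary \ref{cor:cmoe}).

In \autoref{sec:lsi}, we prove that the logarithmic Sobolev constant and the hypercontractivity of the same semigroup do not tensorize either (Theorem \ref{thm:lsi} and Corollary \ref{cor:hyper}).

We draw the conclusions in \autoref{sec:concl}, and we collect three technical lemmas in Appendix \ref{app}.

\section{Entropy sharing between two quantum systems}\label{sec:share}
All Hilbert spaces are finite-dimensional and logarithms are natural.
We write $h$ for the binary entropy and $D(\cdot\|\cdot)$ for the relative entropy.
By a reflection we mean a real symmetric orthogonal matrix.
Given reflections $U_1,\ldots,U_k$ acting on $\mathbb{C}^d$, we put
\begin{equation}
\Psi(X):=\frac1k\sum_{a=1}^kU_aXU_a\;,
\end{equation}
and we denote by $\mathcal{V}$ the list of the $2k$ operators $U_a\otimes\mathbb{I}$ and $\mathbb{I}\otimes U_a$.
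Let $\Omega$ be the projector onto $d^{-1/2}\sum_i|ii\rangle$.

The counterexamples of Hayden and Winter \cite{hw} and of Hastings \cite{hastings} use $\Omega$ itself as the input, exploiting that an operator can be moved from one of its sides to the other.
We apply the same property to a mixed input.

\begin{thm}[entropy sharing]\label{thm:share}
For any $0<z<1$, the state
\begin{equation}
\rho_z:=(1-z)\sum_{j=0}^\infty z^j\,\left(\Psi^j\otimes\id\right)(\Omega)
\end{equation}
satisfies
\begin{equation}\label{eq:share}
S(\rho_z)\le\frac{z\ln k+h(z)}{1-z}\;,\qquad
\rho_z\ge\frac zk\,V\rho_zV\quad\forall\;V\in\mathcal{V}\;.
\end{equation}
\begin{proof}
The state $\rho_z$ is a mixture of pure states labelled by the words in $k$ letters, where a word of length $j$ has weight $(1-z)(z/k)^j$.
The Shannon entropy of these weights gives the first bound.
Since $U_a^T=U_a$, the maps $\Psi\otimes\id$ and $\id\otimes\Psi$ agree on $\Omega$.
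They commute, so all their powers agree on $\Omega$.
Therefore
\begin{equation}
\rho_z=(1-z)\,\Omega+z\,(\Psi\otimes\id)(\rho_z)=(1-z)\,\Omega+z\,(\id\otimes\Psi)(\rho_z)\;,
\end{equation}
and the second bound follows by keeping a single term.
\end{proof}
\end{thm}

For states $\rho$ and $\sigma$ with eigenvalues $p_i$, $q_j$ and eigenvectors $\phi_i$, $\chi_j$, we define
\begin{equation}
Q(\rho,\sigma):=\sum_{i,j}M(p_i,q_j)\,|\langle\phi_i|\chi_j\rangle|^2\;,\qquad M(x,y):=\frac{xy}{x-y}\ln\frac xy\;,
\end{equation}
with $M$ extended by continuity.

\begin{cor}\label{cor:share}
Let $\xi=z/k$ and $\sigma=V\rho_zV$ with $V\in\mathcal{V}$. Then
\begin{equation}
D(\sigma\|\rho_z)\le\ln\frac1\xi\;,\qquad
\Tr\sqrt{\rho_z}\sqrt\sigma\ge\frac{2\sqrt\xi}{1+\xi}\;,\qquad
Q(\rho_z,\sigma)\ge2\xi\ln\frac1\xi\;.
\end{equation}
\begin{proof}
We have $\rho_z\ge\xi\sigma$ and, conjugating with $V$, $\sigma\ge\xi\rho_z$.
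The first claim follows from the operator monotonicity of the logarithm.
For the other two we use a reverse test \cite{matsumoto}.
The classical-quantum channel with outputs $(\rho_z-\xi\sigma)/(1-\xi)$ and $(\sigma-\xi\rho_z)/(1-\xi)$ sends the binary distributions $(1,\xi)/(1+\xi)$ and $(\xi,1)/(1+\xi)$ to $\rho_z$ and $\sigma$.
By Petz's theorem \cite{petz}, for any operator concave $F$ the quantity $\sum_{i,j}q_jF(p_i/q_j)|\langle\phi_i|\chi_j\rangle|^2$ does not decrease under channels.
We apply it to the operator concave functions
\begin{equation}
F(t)=\sqrt t\;,\qquad F(t)=\frac{t\ln t}{t-1}=\int_0^1\frac{t\dd s}{st+1-s}\;.
\end{equation}
Their values on the binary pair are $2\sqrt\xi/(1+\xi)$ and $2\xi\ln(1/\xi)/(1-\xi^2)$.
\end{proof}
\end{cor}

\section{Random reflections}\label{sec:random}
From now on $d\ge4$ is even and $U_a=O_aZO_a^T$, where $Z$ is a traceless diagonal matrix with entries $\pm1$ and the $O_a$ are independent Haar-distributed elements of $\mathrm{SO}(d)$.

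Given a state $\rho$ on $\mathbb{C}^d$ with eigenvalues $p_1\ge\ldots\ge p_d$ and eigenvectors $\phi_i$, we put
\begin{equation}
w_{ij}:=\frac1k\sum_{a=1}^k|\langle\phi_i|U_a|\phi_j\rangle|^2\;,\qquad w(I,J):=\sum_{i\in I,\,j\in J}w_{ij}\;.
\end{equation}
The matrix $w$ is symmetric and doubly stochastic.
The level sets $I_u:=\{i:p_i>u\}$ and their sizes $N(u):=|I_u|$ satisfy
\begin{equation}\label{eq:N}
N(u)\le\min\{d,1/u\}\;,\qquad\int_0^1N(u)\dd u=1\;,\qquad\int_0^1N(u)\ln\frac1u\dd u=S(\rho)+1\;.
\end{equation}

We will use two properties of $w$.
By Lemma \ref{lem:rect}, for each $0<\eta<1$ there is $C\ge1$, depending only on $\eta$, such that with probability at least $1-d^2e^{-d}$
\begin{equation}\label{eq:rect}
w(I,J)\le\frac{(1+\eta)\,|J|}k+\frac{C\,|I|}k+\frac{C\,|I|\,|J|}d
\end{equation}
for all states $\rho$ and all sets of indices $I$, $J$.
By Lemma \ref{lem:gap}, if $d\ge4k^{1/3}$, then with probability at least $1-2d^2\exp(-k^{1/3}/128)$
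\begin{equation}\label{eq:gap}
\langle x,wx\rangle\le d\,\bar x^2+\delta\sum_i(x_i-\bar x)^2\;,\qquad\delta:=k^{-1/3}\;,
\end{equation}
for all states $\rho$ and all $x\in\mathbb{R}^d$, where $\bar x$ is the mean of the $x_i$.

Theorem \ref{thm:share} effectively doubles the value of the input entropy.
The coefficient $1+\eta<2$ in \eqref{eq:rect} is what prevents a single system from doing the same.

\section{Hadamard channels}\label{sec:had}
A channel is Hadamard if its complementary channel consists of a measurement followed by a state preparation.
The conditioning argument of Ref.~\cite{dtg}, moved to the environment, gives the following bound.

\begin{thm}[CMOE bound: Hadamard channels]\label{thm:hadbound}
Let $\Phi$ be a Hadamard channel and let $s_0\in\mathbb{R}$ and $b\ge0$ be such that for any state $\rho$
\begin{equation}\label{eq:one}
S(\Phi(\rho))\ge s_0+(1-b)\,S(\rho)\;.
\end{equation}
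Then, for any $n$ and any state $\rho$ of $n$ copies of the input,
\begin{equation}\label{eq:many}
S\left(\Phi^{\otimes n}(\rho)\right)\ge n\,s_0+(1-nb)\,S(\rho)\;.
\end{equation}
\begin{proof}
Let $A$ be the input and $E$ the environment.
If $R$ purifies the input, then $S(\Phi(\rho))-S(\rho)=S(E|R)$.
Hence \eqref{eq:one} states that $S(E|R)+b\,S(R)\ge s_0$ for all pure states of $AR$.
The left-hand side is concave, so the same holds for mixed states.

Now let $R$ purify the input of $n$ copies, and let $X_i$ be the measurement outcome from which $E_i$ is prepared.
The chain rule and data processing give
\begin{equation}
S(E_1\ldots E_n|R)\ge\sum_{i=1}^nS(E_i|RX_1\ldots X_{i-1})\ge\sum_{i=1}^n\left(s_0-b\,S(R|X_1\ldots X_{i-1})\right)\;.
\end{equation}
The claim follows from $S(R|X_1\ldots X_{i-1})\le S(R)=S(\rho)$.
\end{proof}
\end{thm}

Additivity would replace $nb$ with $b$ in \eqref{eq:many}.
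We show that for $n=2$ no constant smaller than $2$ will do.
Our examples have the form
\begin{equation}\label{eq:instr}
\Phi(\rho)=\sum_x|x\rangle\langle x|\otimes\sqrt{\Lambda_x}\,\rho\,\sqrt{\Lambda_x}\;,
\end{equation}
where $\{\Lambda_x\}$ is a POVM.
The complementary channel of $\Phi$ is the quantum-classical channel of this POVM, whose CMOE is additive \cite{dtg}.

\begin{thm}[CMOE non-additivity: Hadamard channels]\label{thm:had}
For any $0<\varepsilon<1$ there are a channel $\Phi$ of the form \eqref{eq:instr} and constants $s_0>0$ and $0<b<1$ such that \eqref{eq:one} holds for all states, while some bipartite state $\rho$ satisfies
\begin{equation}\label{eq:two}
S\left(\Phi^{\otimes2}(\rho)\right)<2s_0+\left(1-(2-\varepsilon)\,b\right)S(\rho)\;.
\end{equation}
In particular, \eqref{eq:add} fails for $n=2$ and $f(s)=s_0+(1-b)s$.
\begin{proof}
We fix $0<\eta<1$ such that
\begin{equation}\label{eq:eta}
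\frac{2(1-\eta)^2}{(1+\eta)(1+2\eta)}>2-\varepsilon\;.
\end{equation}
We then take $k$ large in terms of $\eta$ and $\varepsilon$, then $d$ large in terms of $k$ and $\eta$, and finally reflections that satisfy \eqref{eq:rect}.
The POVM is $\Lambda_{a,\pm}=(\mathbb{I}\pm\eta\,U_a)/(2k)$.

\emph{The entropy gain.}
We extend $S(X)=-\Tr X\ln X$ to all $X\ge0$ and put $Y_a=\sqrt\rho\,U_a\sqrt\rho$.
Since $\sqrt{\Lambda_x}\rho\sqrt{\Lambda_x}$ and $\sqrt\rho\,\Lambda_x\sqrt\rho$ have the same spectrum,
\begin{equation}
\Delta(\rho):=\ln(2k)+S(\rho)-S(\Phi(\rho))=\frac1k\sum_{a=1}^k\left(S(\rho)-\frac{S(\rho+\eta Y_a)+S(\rho-\eta Y_a)}2\right)\;.
\end{equation}
On the support of $\rho$ we have
\begin{equation}
-\frac{\mathrm{d}^2}{\mathrm{d}t^2}S(\rho+tY_a)=K_{\rho+tY_a}(Y_a)\;,\qquad K_X(Y):=\int_0^\infty\Tr\left[Y(X+v)^{-1}Y(X+v)^{-1}\right]\mathrm{d}v\;.
\end{equation}
The form $K_X$ is decreasing and homogeneous of degree $-1$ in $X$, and $K_\rho(Y_a)=Q(\rho,U_a\rho U_a)$.
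For $|t|\le\eta$ we have $(1-\eta)\rho\le\rho+tY_a\le(1+\eta)\rho$, so Taylor's formula gives
\begin{equation}\label{eq:DQ}
\frac{\eta^2\,G(\rho)}{2(1+\eta)}\le\Delta(\rho)\le\frac{\eta^2\,G(\rho)}{2(1-\eta)}\;,\qquad G(\rho):=\frac1k\sum_{a=1}^kQ(\rho,U_a\rho U_a)\;.
\end{equation}
The same computation applies to $\Phi\otimes\id$ and to $\id\otimes\Phi$, with $U_a$ replaced by $U_a\otimes\mathbb{I}$ and by $\mathbb{I}\otimes U_a$.

\emph{One copy.}
We have $G(\rho)=\sum_{i,j}w_{ij}M(p_i,p_j)$, and for $0<y\le x$
\begin{equation}
M(x,y)\le y\left(1+\ln\frac xy\right)=\int_0^y\mathrm{d}v\int_v^x\frac{\mathrm{d}u}u\;.
\end{equation}
Hence, by \eqref{eq:rect} and \eqref{eq:N},
\begin{align}
\frac k2\,G(\rho)&\le k\iint_{0<v<u<1}w(I_u,I_v)\,\frac{\mathrm{d}u\dd v}u\nonumber\\
&\le(1+\eta)\left(S(\rho)+1\right)+C+Ck\int_0^1N(u)\min\left\{1,\frac1{du}\right\}\mathrm{d}u\;.
\end{align}
Splitting at $u=d^{-1/2}$ bounds the last integral by $d^{-1/2}+2(S(\rho)+1)/\ln d$.
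For $d$ large the last term is then at most $\eta\,(S(\rho)+1)$, and
\begin{equation}
\Delta(\rho)\le b\left(S(\rho)+1+C\right)\;,\qquad b:=\frac{\eta^2(1+2\eta)}{(1-\eta)\,k}\;.
\end{equation}
This is \eqref{eq:one} with $s_0=\ln(2k)-b\,(1+C)$.
For $k$ large, $s_0>0$ and $b<1$.

\emph{Two copies.}
We take $\rho=\rho_z$ with $z=\eta$.
Let $R$ purify $\rho$ and let $X_1$, $X_2$ be the two outcomes.
Strong subadditivity gives
\begin{equation}
S\left(\Phi^{\otimes2}(\rho)\right)-S(\rho)=S(X_1X_2|R)\le S(X_1|R)+S(X_2|R)\;.
\end{equation}
The two terms on the right are the entropy gains of $\Phi\otimes\id$ and $\id\otimes\Phi$ on $\rho$.
By \eqref{eq:DQ} and Corollary \ref{cor:share}, each is at most $\ln(2k)-\eta^3\ln k/((1+\eta)k)$.
Therefore
\begin{equation}
S\left(\Phi^{\otimes2}(\rho)\right)\le2s_0+S(\rho)-b\left(\frac{2(1-\eta)\,\eta\ln k}{(1+\eta)(1+2\eta)}-2-2C\right)\;.
\end{equation}
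From \eqref{eq:share}, $S(\rho)\le(\eta\ln k+\ln2)/(1-\eta)$.
By \eqref{eq:eta}, for $k$ large the last bracket exceeds $(2-\varepsilon)S(\rho)$, which proves \eqref{eq:two}.
\end{proof}
\end{thm}

\section{Modified logarithmic Sobolev inequality}\label{sec:mlsi}
\begin{defn}[logarithmic Sobolev constants]
Let $\mathcal{L}$ generate a semigroup of unital channels on a space of dimension $d$, and let $\mathcal{L}$ be self-adjoint for the Hilbert--Schmidt product.
We put
\begin{equation}
\mathcal{D}(\rho):=\ln d-S(\rho)\;,\qquad\mathcal{J}(\rho):=-\Tr\left[\mathcal{L}(\rho)\ln\rho\right]\;,\qquad\mathcal{E}(\rho):=-\Tr\left[\sqrt\rho\;\mathcal{L}(\sqrt\rho)\right]\;.
\end{equation}
The modified logarithmic Sobolev constant and the logarithmic Sobolev constant are
\begin{equation}
\alpha_1(\mathcal{L}):=\inf_\rho\frac{\mathcal{J}(\rho)}{\mathcal{D}(\rho)}\;,\qquad\alpha_2(\mathcal{L}):=\inf_\rho\frac{\mathcal{E}(\rho)}{\mathcal{D}(\rho)}\;,
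\end{equation}
where $\rho$ ranges over the full-rank states different from $\mathbb{I}/d$.
\end{defn}
Two independent copies of the semigroup are generated by $\mathcal{L}^{(2)}:=\mathcal{L}\otimes\id+\id\otimes\mathcal{L}$.
Product states show that $\alpha_i(\mathcal{L}^{(2)})\le\alpha_i(\mathcal{L})$, and tensorization is the claim that equality holds.

In this section and in the next we choose
\begin{equation}\label{eq:choice}
\mathcal{L}:=\Psi-\id\;,\qquad\ell:=\ln k\;,\qquad d:=\text{the smallest even integer}\ge\exp\left(\ell^{3/2}\right)\;.
\end{equation}
With probability tending to one as $k\to\infty$, the conclusions of Lemma \ref{lem:rect} with $\eta=1/100$ and of Lemma \ref{lem:gap} both hold.
We work on this event, so that \eqref{eq:rect} and \eqref{eq:gap} are available and $C$ is an absolute constant.
By Lemma \ref{lem:gap}, $\Psi^j(X)\to\mathbb{I}\Tr X/d$ as $j\to\infty$.
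Hence the semigroup is primitive and $\rho_z$ has full rank.
All asymptotic notation refers to $k\to\infty$ and is uniform in the state.

\begin{thm}[the modified logarithmic Sobolev constant does not tensorize]\label{thm:mlsi}
With probability tending to one as $k\to\infty$, the generator \eqref{eq:choice} satisfies
\begin{equation}
\alpha_1\left(\mathcal{L}^{(2)}\right)<\frac{\ell+\frac12\ln\ell+\frac12}{\ln d}\le\alpha_1(\mathcal{L})\;.
\end{equation}
\begin{proof}
Let $\alpha$ be the middle term, so that $\alpha=(1+o(1))/\sqrt\ell$.

\emph{Two copies.}
We take $z=2/\sqrt\ell$.
Corollary \ref{cor:share} and \eqref{eq:share} give
\begin{equation}
\mathcal{J}(\rho_z)=\frac1k\sum_{V\in\mathcal{V}}D(V\rho_zV\|\rho_z)\le2\ell+\ln\ell-2\ln2\;,\qquad\alpha\,S(\rho_z)\le2+o(1)\;.
\end{equation}
Since $\mathcal{D}(\rho_z)=2\ln d-S(\rho_z)$, we get $\mathcal{J}(\rho_z)-\alpha\mathcal{D}(\rho_z)\le1-2\ln2+o(1)<0$.

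\emph{One copy.}
We have
\begin{equation}\label{eq:Jcake}
\mathcal{J}(\rho)=\sum_{i<j}w_{ij}\,(p_i-p_j)\ln\frac{p_i}{p_j}=\iint_{0<v<u<1}\left(\frac1u+\frac1v\right)w\left(I_u,I_v^c\right)\mathrm{d}u\dd v\;.
\end{equation}
We split this integral at $u=v_0:=4C/d$.

Let $\tilde p_i=\min\{p_i,v_0\}$, $x_i=\sqrt{\tilde p_i}$ and $W=\sum_i(x_i-\bar x)^2$.
The part $u<v_0$ of \eqref{eq:Jcake} equals the sum in \eqref{eq:Jcake} with $\tilde p$ in place of $p$.
By $(s-t)\ln(s/t)\ge4(\sqrt s-\sqrt t)^2$ and \eqref{eq:gap}, it is at least $4(1-\delta)W\ge2W$.
Moreover, $\bar x\le d^{-1/2}\le\sqrt{v_0}/2$ implies $v_0N(v_0)\le4W$, hence
\begin{equation}\label{eq:strip}
\int_{v_0}^{4v_0}N(u)\dd u\le12\,W\;.
\end{equation}

Next we bound $\mathcal{D}$.
With $\varphi(p):=p\ln(dp)-p+1/d$ we have
\begin{equation}
\mathcal{D}(\rho)=\sum_i\varphi(\tilde p_i)+\int_{v_0}^1N(u)\ln(du)\dd u\;,
\end{equation}
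and $\varphi(\tilde p_i)\le d\,(\tilde p_i-1/d)^2\le9C\,(x_i-d^{-1/2})^2$.
Furthermore,
\begin{equation}
\sum_i\left(x_i-d^{-1/2}\right)^2=W+\left(1-\sqrt d\,\bar x\right)^2\le W+1-d\,\bar x^2=2W+\int_{v_0}^1N(u)\dd u\;.
\end{equation}
It follows that
\begin{equation}\label{eq:Dbound}
\mathcal{D}(\rho)\le18\,C\,W+\int_{v_0}^1N(u)\left(\ln(du)+9C\right)\mathrm{d}u\;.
\end{equation}

In the part $u>v_0$ of \eqref{eq:Jcake} we keep only the region
\begin{equation}
v_0<v<u<v\,t(v)\;,\qquad t(v):=\min\left\{\kappa,\frac v{v_0},\frac1v\right\}\;,\qquad\kappa:=0.9\,k\sqrt\ell\;.
\end{equation}
From \eqref{eq:rect} and $N(v)\le1/v$,
\begin{equation}
w\left(I_u,I_v^c\right)=N(u)-w(I_u,I_v)\ge N(u)\left(1-\frac Ck-\frac C{dv}\right)-\frac{1.01}k\,N(v)\;.
\end{equation}
We integrate the first term over $v$ and the second over $u$.
Together with \eqref{eq:Dbound}, this gives
\begin{equation}\label{eq:master}
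\mathcal{J}(\rho)-\alpha\,\mathcal{D}(\rho)\ge(2-18C\alpha)\,W+\int_{v_0}^1N(u)\,\Gamma(u)\dd u\;,
\end{equation}
where
\begin{align}
\Gamma(u)&:=\Gamma_+(u)-\Gamma_-(u)-\alpha\left(\ln(du)+9C\right)\;,\nonumber\\
\Gamma_+(u)&:=\int_{\max\{u/\kappa,\,\sqrt{uv_0}\}}^u\left(\frac1u+\frac1v\right)\left(1-\frac Ck-\frac C{dv}\right)\mathrm{d}v\;,\nonumber\\
\Gamma_-(u)&:=\frac{1.01}k\left(t(u)-1+\ln t(u)\right)\;.
\end{align}
For $v\ge v_0$ and $k$ large, the last factor in $\Gamma_+$ is at least $1/2$.
We put $y=u/v_0$ and distinguish three ranges.
\begin{itemize}
\item If $1\le y\le4$, then $\Gamma(u)\ge-o(1)$.
By \eqref{eq:strip}, this range contributes at least $-o(1)\,W$ to \eqref{eq:master}.
\item If $4\le y\le\kappa^2$, then $\Gamma_+(u)\ge\frac14\ln y$.
We have $\Gamma_-(u)\le2.02\min\{\kappa,y\}/k$, which is $o(1)$ for $y\le\sqrt k$ and at most $2\sqrt\ell$ otherwise.
In both cases $\Gamma_-(u)=o(\ln y)$.
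Also $\alpha(\ln(4Cy)+9C)=o(\ln y)$, hence $\Gamma(u)\ge0$.
\item If $y\ge\kappa^2$, the integral in $\Gamma_+$ starts at $u/\kappa\ge\kappa v_0$, so $\Gamma_+(u)=\ln\kappa+1-o(1)$.
Since $\frac12+\ln0.9>0.39$,
\begin{equation}
\Gamma(u)\ge0.39+\alpha\ln\frac1u-\frac{1.01\,t(u)}k-o(1)\;.
\end{equation}
For $u\ge k^{-0.95}$ we have $t(u)/k=o(1)$.
For $u\le k^{-0.95}$ we have $\alpha\ln(1/u)\ge(0.95-o(1))\sqrt\ell$, while $1.01\,t(u)/k\le0.909\sqrt\ell$.
In both cases $\Gamma(u)\ge0$.
\end{itemize}
For $k$ large the right-hand side of \eqref{eq:master} is therefore nonnegative, and $\alpha_1(\mathcal{L})\ge\alpha$.
\end{proof}
\end{thm}

\begin{cor}[CMOE non-additivity: semigroups]\label{cor:cmoe}
Let $\mathcal{L}$ satisfy the inequalities of Theorem \ref{thm:mlsi}, and let
\begin{equation}
f_t(s):=\ln d-e^{-\alpha_1(\mathcal{L})\,t}\,(\ln d-s)\;.
\end{equation}
Then $S(e^{t\mathcal{L}}(\rho))\ge f_t(S(\rho))$ for all states and all $t\ge0$, but there is a bipartite state $\rho$ such that for all sufficiently small $t>0$
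\begin{equation}\label{eq:smallt}
S\left(\left(e^{t\mathcal{L}}\otimes e^{t\mathcal{L}}\right)(\rho)\right)<2\,f_t(S(\rho)/2)\;.
\end{equation}
Equivalently, two copies contract the relative entropy with respect to the maximally mixed state strictly less, in the worst case, than one copy does.
\begin{proof}
Along the semigroup the derivative of $\mathcal{D}$ is $-\mathcal{J}$, so the first claim follows from Gr\"onwall's lemma.
For the second, we choose a full-rank bipartite $\rho$ with $\mathcal{J}(\rho)<\alpha_1(\mathcal{L})\,\mathcal{D}(\rho)$.
The two sides of \eqref{eq:smallt} agree at $t=0$, and the left one has the smaller derivative.
\end{proof}
\end{cor}

\section{Logarithmic Sobolev inequality and hypercontractivity}\label{sec:lsi}
\begin{thm}[the logarithmic Sobolev constant does not tensorize]\label{thm:lsi}
With probability tending to one as $k\to\infty$, the generator \eqref{eq:choice} satisfies
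\begin{equation}
\alpha_2\left(\mathcal{L}^{(2)}\right)<\frac{1-g}{\ln d}\le\alpha_2(\mathcal{L})\;,\qquad g:=\frac{3\sqrt\ell}{4k}\;.
\end{equation}
\begin{proof}
Let $\alpha$ be the middle term, so that $\alpha=(1+o(1))\,\ell^{-3/2}$.

\emph{Two copies.}
We take $z=\ell/k$.
Corollary \ref{cor:share} gives
\begin{equation}
\mathcal{E}(\rho_z)=2-\frac1k\sum_{V\in\mathcal{V}}\Tr\left[\sqrt{\rho_z}\,V\sqrt{\rho_z}\,V\right]\le2-(4-o(1))\frac{\sqrt\ell}k\;.
\end{equation}
From \eqref{eq:share}, $S(\rho_z)\le(2+o(1))\,\ell^2/k$.
Hence
\begin{equation}
\alpha\,\mathcal{D}(\rho_z)=2-2g-\alpha\,S(\rho_z)\ge2-\left(\frac72+o(1)\right)\frac{\sqrt\ell}k>\mathcal{E}(\rho_z)\;.
\end{equation}

\emph{One copy.}
With $x_i=\sqrt{p_i}$ we have $\mathcal{E}(\rho)=1-\langle x,wx\rangle$.

Let us first suppose $p_1\le1-k^{-1/4}$, and let $m=1-d\,\bar x^2$.
By \eqref{eq:gap}, $\mathcal{E}(\rho)\ge(1-\delta)\,m$.
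Since $\delta\ln d$ and $d^{-1/4}$ are both $o(k^{-1/4})$, Lemma \ref{lem:complete} gives
\begin{equation}
\mathcal{D}(\rho)\le m\left(\ln d-k^{-1/4}+7d^{-1/4}\right)\le m\,(1-\delta)\ln d\le\mathcal{E}(\rho)\ln d\;,
\end{equation}
and therefore $\mathcal{E}(\rho)\ge\alpha\,\mathcal{D}(\rho)$.

Let us now suppose $p_1>1-k^{-1/4}$.
The inequality $\mathcal{E}(\rho)\ge\alpha\,\mathcal{D}(\rho)$ is equivalent to
\begin{equation}\label{eq:goal}
\langle x,wx\rangle\le g+\alpha\,S(\rho)\;.
\end{equation}
Let $\beta=1.02/k$.
From \eqref{eq:rect} and $w(\{1\},J)\le1$ we get $w(\{1\},J)\le\beta\min\{|J|,k\}+C/k$.
Thus $w_{11}=O(1/k)$ and, integrating over the level sets of $(x_j)_{j\ge2}$,
\begin{equation}
\sum_{j\ge2}w_{1j}\,x_j\le\beta\sum_{j=2}^{k+1}x_j+\frac Ck\;.
\end{equation}
We put
\begin{equation}
\zeta:=\sum_{j>k+1}p_j\le k^{-1/4}\;,\qquad\mu:=\frac1d\Big(\sum_{j>k+1}x_j\Big)^2\le\zeta\;.
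\end{equation}
Since $\sum_{j=2}^{k+1}x_j\le\sqrt k$, we have $(\sum_{j\ge2}x_j)^2/d\le\mu+3\sqrt{k/d}$.
Applying \eqref{eq:gap} to the vector $(0,x_2,\ldots,x_d)$, we obtain
\begin{equation}\label{eq:split}
\langle x,wx\rangle\le O(1/k)+\sum_{j=2}^{k+1}\left(2\beta x_j+\delta x_j^2\right)+\mu+\delta\zeta\;.
\end{equation}

Lemma \ref{lem:complete} with $\lambda=1$, applied to the normalized tail $(p_j/\zeta)_{j>k+1}$ completed with zeros, gives
\begin{equation}\label{eq:tail}
\alpha\sum_{j>k+1}p_j\ln\frac1{p_j}\ge\alpha\,\mu\ln d+\alpha\,\zeta\left(\ln\frac1\zeta-1\right)\ge(1-g)\,\mu+\alpha\,\zeta\left(\frac\ell4-1\right)\ge\mu+\delta\zeta\;,
\end{equation}
where the last step uses $\mu\le\zeta$ and $\alpha(\ell/4-1)\ge g+\delta$.

For $2\le j\le k+1$ we have $x_j\le k^{-1/8}$, and we consider
\begin{equation}
\psi(s):=2\beta s-\left(\alpha\ln\frac1{s^2}-\delta\right)s^2\;,\qquad0<s\le k^{-1/8}\;.
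\end{equation}
If $s\ge k^{-0.99}$, the bracket is at least $1/(5\sqrt\ell)$, hence $\psi(s)\le0$.
If $s\le k^{-0.99}$, the bracket is at least $1.9/\sqrt\ell$, hence $\psi(s)\le\beta^2\sqrt\ell/1.9\le0.55\sqrt\ell/k^2$.
Combining this with \eqref{eq:split} and \eqref{eq:tail},
\begin{equation}
\langle x,wx\rangle\le\alpha\,S(\rho)+0.55\,\frac{\sqrt\ell}k+O(1/k)\;,
\end{equation}
which implies \eqref{eq:goal} for $k$ large.
\end{proof}
\end{thm}

Let $\|X\|_q$ be the Schatten $q$ norm computed with the normalized trace.
For a primitive trace-symmetric semigroup, the quantum version of Gross' theorem \cite{oz,bdr} states that
\begin{equation}\label{eq:gross}
\left\|e^{t\mathcal{L}}(X)\right\|_{q(t)}\le\|X\|_2\qquad\forall\;X\ge0,\;t\ge0\;,\qquad q(t):=1+e^{4\alpha_2(\mathcal{L})\,t}\;.
\end{equation}

\begin{cor}[hypercontractivity does not tensorize]\label{cor:hyper}
Let $\mathcal{L}$ satisfy the inequalities of Theorem \ref{thm:lsi}.
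Then \eqref{eq:gross} holds, but there is a bipartite $X>0$ such that for all sufficiently small $t>0$
\begin{equation}
\left\|\left(e^{t\mathcal{L}}\otimes e^{t\mathcal{L}}\right)(X)\right\|_{q(t)}>\|X\|_2\;.
\end{equation}
\begin{proof}
We choose $X=\sqrt\rho$, where $\rho$ is a full-rank bipartite state with $\mathcal{E}(\rho)<\alpha_2(\mathcal{L})\,\mathcal{D}(\rho)$.
The two sides agree at $t=0$.
The logarithmic derivative of the left one at $t=0$ is $q'(0)\,\mathcal{D}(\rho)/4-\mathcal{E}(\rho)$, which is positive.
\end{proof}
\end{cor}

\section{Conclusions}\label{sec:concl}
Theorem \ref{thm:had} shows that the additivity of the CMOE, unlike that of the minimum output entropy, does not pass from a channel to its complementary channel.
Together with Theorem \ref{thm:hadbound}, it identifies the worst possible loss for two copies of a Hadamard channel.
Theorems \ref{thm:mlsi} and \ref{thm:lsi} settle in the negative the exact tensorization of both quantum logarithmic Sobolev constants.
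Neither the Hadamard property nor the semigroup property can then account by itself for the multimode behaviour of Gaussian channels.

Our examples are not explicit, and the relative gaps between the one-copy and two-copy constants that we prove are small.
We do not know whether these constants tensorize up to a universal factor, or whether the coefficient $n$ in \eqref{eq:many} is optimal for $n\ge3$.

\appendix
\section{}\label{app}
The first lemma is a finite-dimensional analogue of the Haagerup--Pisier inequality for free generators \cite{hp}.
Inequalities of this type were applied to output entropies in Ref.~\cite{cy}.
The proof uses nets and concentration in the manner of Refs.~\cite{hlsw,asw}.
In this Appendix $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.

\begin{lem}\label{lem:rect}
For any $0<\eta<1$ there is $C\ge1$ with the following property.
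For any $k$ and any even $d\ge4$, with probability at least $1-d^2e^{-d}$ all the orthogonal projectors $P$, $P'$ on $\mathbb{C}^d$, of ranks $r$, $s$, satisfy
\begin{equation}
\Tr\left[P'\,\Psi(P)\right]\le\frac{(1+\eta)\,s}k+\frac{C\,r}k+\frac{C\,rs}d\;.
\end{equation}
\begin{proof}
We equip $\mathrm{SO}(d)^k$ with the $\ell^2$ sum of the Hilbert--Schmidt distances.
Any $L$-Lipschitz function $F$ satisfies $\Pr(F\ge\mathbb{E}F+t)\le\exp(-(d-2)t^2/(24L^2))$ (\cite{meckes}, Theorem 5.17).
For $L=2$ this gives
\begin{equation}\label{eq:conc}
\Pr(F\ge\mathbb{E}F+t)\le e^{-dt^2/200}\;.
\end{equation}
The unit ball of a complex normed space of dimension $\nu$ has a $\tau$-net with at most $(3/\tau)^{2\nu}$ points.
The supremum of a seminorm on the ball is at most $(1-\tau)^{-1}$ times its maximum on the net.
We fix $0<\tau<1$ with $(1-\tau)^{-4}<1+\eta$, and we denote by $c_1$, $c_2$ constants depending only on $\tau$.

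Let $B:\mathbb{C}^r\to\mathbb{C}^d$ be a fixed contraction, and define $T_B:(\mathbb{C}^r)^k\to\mathbb{C}^d$ by $T_By=\sum_aU_aBy_a$.
The $U_a$ are independent with mean zero, so for $\|y\|\le1$
\begin{equation}
\mathbb{E}\|T_By\|^2=\sum_a\|By_a\|^2\le1\;.
\end{equation}
The map $O_a\mapsto U_a$ is $2$-Lipschitz, and by the Cauchy--Schwarz inequality so is $\|T_By\|$.
Applying \eqref{eq:conc} on a net of vectors $y$ and integrating the tail,
\begin{equation}
\mathbb{E}\|T_B\|\le\frac{1+c_1\sqrt{kr/d}}{1-\tau}\;.
\end{equation}
We now consider
\begin{equation}
F_s(B):=\max_{\operatorname{rank}P'=s}\Big(\sum_a\|P'U_aB\|_{\mathrm{HS}}^2\Big)^{1/2}=\max_{\operatorname{rank}P'=s}\|P'T_B\|_{\mathrm{HS}}\le\sqrt s\,\|T_B\|\;.
\end{equation}
It is a seminorm in $B$, and for $\|B\|\le1$ it is $2$-Lipschitz in $(O_1,\ldots,O_k)$.
We apply \eqref{eq:conc} with $t=c_2\sqrt r$ on a net of the unit ball of the operator norm, where $\nu=dr$.
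For $c_2$ large enough, with probability at least $1-e^{-d}$
\begin{equation}
\sup_{\|B\|\le1}F_s(B)\le\frac{\sqrt s+c_1\sqrt{krs/d}}{(1-\tau)^2}+\frac{c_2\sqrt r}{1-\tau}\;.
\end{equation}
By the choice of $\tau$, the square of the right-hand side is at most $(1+\eta)s+Cr+Ckrs/d$ for a suitable $C$.
If $B$ is an isometry onto the range of $P$, then $k\Tr[P'\Psi(P)]\le F_s(B)^2$.
A union bound over $1\le r,s\le d$ completes the proof.
\end{proof}
\end{lem}

\begin{lem}\label{lem:gap}
Let $d\ge4k^{1/3}$ be even.
With probability at least $1-2d^2\exp(-k^{1/3}/128)$, any traceless $X$ satisfies $\|\Psi(X)\|_{\mathrm{HS}}\le k^{-1/3}\|X\|_{\mathrm{HS}}$.
\begin{proof}
The law of $U_a$ is invariant under orthogonal conjugation.
Together with $U_a^T=U_a$, $\Tr U_a=0$ and $U_a^2=\mathbb{I}$, this gives
\begin{equation}
\mathbb{E}\,U_aXU_a=\frac{d\left(\mathbb{I}\Tr X+X^T\right)-2X}{(d-1)(d+2)}\;.
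\end{equation}
Hence $\mathbb{E}\Psi$ has norm at most $2/d\le k^{-1/3}/2$ on traceless operators.
The map $\Psi-\mathbb{E}\Psi$ is the average of $k$ independent centred self-adjoint operators of norm at most $2$ on a space of dimension $d^2$.
The matrix Hoeffding inequality (\cite{tropp}, Theorem 1.3) gives $\Pr(\|\Psi-\mathbb{E}\Psi\|\ge t)\le2d^2e^{-kt^2/32}$, and we choose $t=k^{-1/3}/2$.
\end{proof}
\end{lem}

The last lemma is a form of the logarithmic Sobolev inequality of the complete graph \cite{dsc} that keeps track of the largest probability.

\begin{lem}\label{lem:complete}
Let $1/2\le\lambda\le1$ and let $p$ be a probability vector on $d$ points with all $p_i\le\lambda$. Then
\begin{equation}
\sum_ip_i\ln(dp_i)\le\left(1-\frac1d\Big(\sum_i\sqrt{p_i}\Big)^2\right)\left(\ln(\lambda d)+7d^{-1/4}\right)\;.
\end{equation}
\begin{proof}
Let $y_i=\sqrt{dp_i}\le Y:=\sqrt{\lambda d}$.
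Their mean satisfies $\bar y\le1$, and their variance is the first factor on the right-hand side.
The left-hand side is the mean of $\theta(y_i)$, where $\theta(y)=y^2\ln y^2$ and $\theta''(y)=4\ln y+6$.
In Taylor's formula around $\bar y$, the constant term is nonpositive and the linear term has mean zero.
The coefficient of $(y_i-\bar y)^2$ in the remainder is at most
\begin{equation}
\int_0^1(1-s)\left(4\ln(1+sY)+6\right)\mathrm{d}s\le\int_0^1(1-s)\left(4\ln(sY)+\frac4{\sqrt{sY}}+6\right)\mathrm{d}s=\ln Y^2+\frac{16}{3\sqrt Y}\;,
\end{equation}
and $16/(3\sqrt Y)\le7d^{-1/4}$.
\end{proof}
\end{lem}

\end{document}
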